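# All-Order Expansions for Power Utility Investment with Correlated Volatility Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing power utility in a market driven by several Brownian factors reduces to a linear problem for special correlation structures, such as perfect correlation among the factors. Bichuch and Fouque approximated the value with error $O(\varepsilon^2)$, and gave a strategy with loss $O(\varepsilon^2)$, when two factors are within $\varepsilon$ of perfect correlation. We allow any number of stocks and factors with constant correlations, and construct an expansion whose $N$-th order requires $N+1$ linear equations. For Lipschitz models with bounded Sharpe ratio, explicitly weighted partial sums converge for every correlation structure. The convergence is geometric with ratio $\tanh(c_0\varepsilon)$, where $\varepsilon$ measures the distance from the linearizable case, and the loss of the associated strategies decays with the square of this ratio. For unbounded Lipschitz Sharpe ratios and risk aversion above one, the value error is $O(\varepsilon^{N+1})$ and the loss is $O(\varepsilon^{2N+2})$ as $\varepsilon\to0$. This covers square-root factors under the Feller condition and Gaussian rough factors. An explicit example attains both exponents. We also determine how many derivatives an ordinary Taylor expansion in the correlation requires.

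**AMS subject classification** 91G10, 60H30, 93E20.

**JEL subject classification** G11.

**Keywords** Utility maximization, stochastic volatility, distortion transformation, convergent expansion.

## 1 Introduction

Merton's portfolio problem [16] has an explicit solution for power utility and constant coefficients. If the coefficients depend on one random factor, the distortion transformation of Zariphopoulou [19] still turns the HJB equation into a linear one. Tehranchi [18] gave a non-Markovian version. With several factors, the transformation works when the factors are perfectly correlated, or under the eigenvalue equality condition of [2], but not in general.

Beyond these cases there are exact solutions in affine models, for example [1], asymptotics for fast and slow factors [7, 8], and second-order expansions in the market price of risk [15, 17]. Bounds for the related quadratic backward equations are given in [9]. Newton's method, which changes the linear operator at every step, is analyzed in [10] for smooth Hamiltonians and non-degenerate diffusion. Its small-viscosity version there requires smoothing and a small initial residual.

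The closest work is that of Bichuch and Fouque [4]. Their main theorem concerns one stock and two factors whose correlation is within $\varepsilon$ of one, with bounded smooth coefficients. Two linear equations give the value up to $O(\varepsilon^2)$, and an explicit strategy loses $O(\varepsilon^2)$. They point out that their theorem does not cover square-root factors.

We improve this theorem for any number of stocks and factors, with constant correlations and utility $x^p/p$. Here $\varepsilon$ is the distance from the linearizable case, defined in (3).

- **Bounded Sharpe ratio (Theorem 6).** Under Lipschitz assumptions only, a weighted sum of the solutions of $N+1$ linear equations gives the logarithm of the normalized value within $\vartheta^{N+1}/(1-\vartheta)$, where $\vartheta=\tanh(c_0\varepsilon)$. No smallness of $\varepsilon$ is needed. Once this bound is small, the loss of the associated strategy is at most a constant times its square. In particular, two linear equations give a strategy with loss $O(\varepsilon^4)$.
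- **Unbounded Sharpe ratio (Theorem 7).** Let $p<0$ and let the Sharpe ratio be a Lipschitz functional of the factor noise. For each $N$ and small $\varepsilon$, the value error is $O(\varepsilon^{N+1})$ and the loss is $O(\varepsilon^{2N+2})$, with an identified leading term. We do not claim convergence as $N\to\infty$ in this case.
- **Taylor expansions (Proposition 8).** An expansion of the kind used in [4] holds to order $N$ if the coefficients have $2N+2$ bounded continuous derivatives. It can fail with $2N+1$, and it can diverge for analytic coefficients. In particular, the hypothesis of two derivatives in [4, Theorem 3] must be strengthened.

Unlike [4], we keep the true correlations in the linear operator and expand only the non-linear term left by the distortion. Our linear equations therefore depend on the correlations, but no derivatives are lost from one order to the next. The key estimate, Lemma 2, shows that the non-linear term is of size $\varepsilon$, however degenerate the factor noise is.

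Several tools come from earlier work. The proof of Lemma 2 uses Bismut's shift argument [5]. Lemma 4 adapts the duality bounds of Guasoni and Robertson [11, Theorem 7]. The quadratic recursion and its local convergence in BMO are due to Kramkov and Pulido [13, Theorem 3.2]. Lemma 5(ii) follows an idea of Chikvinidze and Mania [6]. Summing a series through a conformal map is classical; see [3] for related uses.

Section 2 describes the model and the expansion, and Section 3 proves the two accuracy theorems. Section 4 shows by an explicit example that the exponents are attained. Section 5 treats Taylor expansions.

## 2 Models with Several Stocks and Factors

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration, and let $\Pi$ be the projection on the first $n$ coordinates. There is a bond with zero interest rate, and there are $n$ stocks,
$$
dS_i(t)/S_i(t)=\sigma_i(t)\cdot(\lambda_t\,dt+dW_t).
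$$
The vectors $\sigma_i(t)$ form a basis of $\Pi\mathbb R^d$, and $\lambda_t\in\Pi\mathbb R^d$ is the Sharpe ratio. The factors are driven by $B=AW$, where $A$ is a constant $m\times d$ matrix with unit rows. Thus $C=AA^\top$ contains the factor correlations and $R=A\Pi$ the factor–stock correlations. The matrix $C$ may be singular.

A strategy is a progressive $\Pi\mathbb R^d$-valued process $\pi$ with $|\pi|_2:=(\int_0^T|\pi_t|^2dt)^{1/2}<\infty$ a.s. Its wealth solves
$$
dX^\pi_t=X^\pi_t\,\pi_t\cdot(\lambda_t\,dt+dW_t),\qquad X_0^\pi=x>0.
$$
For $p<1$, $p\neq0$, define
$$
v=\sup_\pi\mathbb E\frac{(X_T^\pi)^p}{p}=\frac{x^p}{p}e^{u},\qquad u^\pi=\log\mathbb E\big[(X_T^\pi/x)^p\big],\qquad \Delta(\pi)=\frac{u-u^\pi}{p}\ge0 .
$$
Errors in $u$ are relative errors in $v$. The *loss* $\Delta(\pi)$ is the logarithm of the ratio of the optimal certainty equivalent to that of $\pi$.

We work under one of two hypotheses.

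**(H1)** $\lambda_t=\ell(Z_t)$ and $dZ=\alpha(Z)dt+\beta(Z)dB$ in $\mathbb R^m$. The functions $\alpha,\beta,\ell$ are Lipschitz, and $\beta,\ell$ are bounded.

**(H2)** For some $\gamma\in[0,\frac12)$, put $\|\omega\|_t=\sup_{0\le s<s'\le t}|\omega_{s'}-\omega_s|/(s'-s)^\gamma$. We have $\lambda_t=\Lambda_t(B)$, where $\Lambda$ is a non-anticipative Borel functional on the continuous paths with $\omega_0=0$ and $\|\omega\|_T<\infty$. For all such $\omega$ and all $h\in L^2(0,T)$,
$$
|\Lambda_t(\omega)|\le L(1+\|\omega\|_t),\qquad \Big|\Lambda_t\Big(\omega+\int_0^\cdot h\Big)-\Lambda_t(\omega)\Big|\le L\int_0^t\frac{|h_s|}{(t-s)^{\gamma}}\,ds .
$$

The **bounded case** means (H1), or (H2) with $|\Lambda|\le L$, for any $p$. It includes the model of [4, Theorem 3]. The **unbounded case** means (H2) with $p<0$.

Constants $c$ may depend on $p,T,m$ and the constants in these hypotheses, but never on the correlations. They can be taken nondecreasing in $T$, and under (H1) they do not depend on $Z_0$. Under (H1) our estimates are therefore uniform in the initial time and state.

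*Remark 1.* Hypothesis (H2) holds if $\lambda_t$ is a Lipschitz function of factors of the following kinds.

(a) *Additive noise.* Let $dZ=\alpha(Z)dt+dB$ with $\alpha$ Lipschitz. Gronwall's inequality gives (H2) with $\gamma=0$.

(b) *Square-root factors.* Let $dV_i=k_i(\bar V_i-V_i)dt+\nu_i\sqrt{V_i}\,dB_i$, with positive parameters, $V_i(0)>0$ and $2k_i\bar V_i\ge\nu_i^2$. Then $Z_i=2\sqrt{V_i}/\nu_i$ stays positive and solves
$$
dZ_i=(c_i/Z_i-k_iZ_i/2)\,dt+dB_i,\qquad c_i>0.
$$
Replace $c_i/z$ by $c_i/\max(z,1/j)$. The drift is then Lipschitz and decreasing. Considering the last time two solutions agree shows that inputs $\omega,\omega'$ give solutions within $\|\omega-\omega'\|_t$ at time $t$, with $\gamma=0$. The upper limit as $j\to\infty$ keeps this property, is bounded at $\omega=0$, and equals $Z_i$ a.s. An example is $\lambda=\bar\lambda\sqrt{V_1+V_2}$ with correlated $V_1,V_2$. The particular example of [4, Section 4], whose diffusion coefficients depend on $z_1+z_2$, is not of this form.

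(c) *Gaussian rough factors.* Let $Z_i(t)=\int_0^tk(t-s)dB_i(s)$, with $k(t)=t^{\mathsf h-1/2}$ and $0<\mathsf h<1$. Use the pathwise version $k(t)\omega_t+\int_0^tk'(t-s)(\omega_s-\omega_t)ds$ and take $\gamma>\frac12-\mathsf h$.

We use the following notation for changes of measure. Let $W^{\mathbb Q}$ be the Girsanov Brownian motion of $\mathbb Q\sim\mathbb P$, and put
$$
\mathcal E^{\mathbb Q}(\mu)=\exp\Big(\int_0^T\mu\cdot dW^{\mathbb Q}-\tfrac12|\mu|_2^2\Big).
$$
If this variable has mean one, it is the density of a measure $\mathbb Q'$, which we say is obtained from $\mathbb Q$ by *adding the drift* $\mu$. Martingale representation holds under each such measure with respect to its own Brownian motion.

### 2.1 The Distortion Transformation and Its Defect

Let $\Gamma=p/(1-p)$ and $D=I+\Gamma\Pi$. The eigenvalues of $D$ lie in $\{1,1/(1-p)\}$, so $D$ is positive definite. Put $g=\max\{1,1/(1-p)\}$ and
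$$
H_t(\zeta)=\tfrac12|\zeta|^2+\tfrac\Gamma2|\lambda_t+\Pi\zeta|^2=\tfrac\Gamma2|\lambda_t|^2+\Gamma\lambda_t\cdot\zeta+\tfrac12\zeta\cdot D\zeta. \tag{1}
$$
Under (H1), let $\mathcal L=\alpha\cdot\nabla+\frac12\operatorname{tr}(\beta C\beta^\top\nabla^2)$. The HJB equation for $u(t,z)$ is
$$
\partial_tu+\mathcal Lu+H(A^\top\beta^\top\nabla u)=0,\qquad u(T,\cdot)=0. \tag{2}
$$
Fix $r\in[0,1]$ and set $q=1/(1+\Gamma r)$. The substitution $e^u=\Psi^q$ removes the non-linear term of (2) when $RR^\top=rC$. We therefore define the *defect*
$$
\varepsilon=\|RR^\top-rC\|_{\mathrm{op}}. \tag{3}
$$
Any $r$ is allowed, and no constant below depends on it.

In the two-factor model of [4], the correlations are $\rho_i=\rho+\rho_i^{(1)}\kappa$ and $\rho_{12}=1+\rho_{12}^{(1)}\kappa$, where $\kappa$ denotes their small parameter. Taking $r=\rho^2$ gives $\varepsilon=O(\kappa)$.

### 2.2 The Leading Term

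Let $\tilde{\mathbb P}$ be obtained from $\mathbb P$ by adding the drift $\Gamma\lambda$, with Brownian motion $\tilde W$. Define $M$, $Y^{(0)}$ and $\zeta^{(0)}$ by
$$
M_t=\tilde{\mathbb E}_t\,e^{\frac{\Gamma}{2q}|\lambda|_2^2},\qquad Y^{(0)}_t=q\log M_t-\frac\Gamma2\int_0^t|\lambda|^2ds,\qquad dM=\frac Mq\,\zeta^{(0)}\cdot d\tilde W .
$$
In both cases $M$ is a bounded positive martingale. We have $Y_T^{(0)}=0$, and Itô's formula gives
$$
dY^{(0)}=\big(f_1-H(\zeta^{(0)})\big)dt+\zeta^{(0)}\cdot dW,\qquad f_1=\tfrac\Gamma2\big(|\Pi\zeta^{(0)}|^2-r|\zeta^{(0)}|^2\big). \tag{4}
$$

### 2.3 Corrections of Higher Order

Let $\hat{\mathbb P}$ be obtained from $\mathbb P$ by adding the drift $\theta=\Gamma\lambda+D\zeta^{(0)}$, with Brownian motion $\hat W$. For $k\ge1$ define
$$
Y_t^{(k)}=\hat{\mathbb E}_t\int_t^Tf_k\,ds,\qquad dY^{(k)}=-f_k\,dt+\zeta^{(k)}\cdot d\hat W, \tag{5}
$$
where
$$
f_k=\frac12\sum_{i=1}^{k-1}\zeta^{(i)}\cdot D\zeta^{(k-i)},\qquad k\ge2. \tag{6}
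$$
The terms of our expansion are $u_k=Y^{(k)}_0$, $k\ge0$. Corollary 3 shows that they are well defined.

Under (H1), these definitions are the Feynman–Kac representations of linear equations. Namely, $Y^{(0)}=q\log\Psi$, and
$$
\begin{aligned}
\partial_t\Psi+\mathcal L\Psi+\Gamma(\beta R\ell)\cdot\nabla\Psi+\tfrac{\Gamma}{2q}|\ell|^2\Psi&=0,&\Psi(T,\cdot)&=1,\\
\partial_tY^{(k)}+\mathcal LY^{(k)}+(\beta A\theta)\cdot\nabla Y^{(k)}+f_k&=0,&Y^{(k)}(T,\cdot)&=0.
\end{aligned}
$$
All the corrections share one operator. Section 3 uses only the probabilistic definitions, so classical solvability is not needed.

## 3 Proof of Accuracy

### 3.1 A Gradient Bound Uniform in the Correlations

**Lemma 1.** *Let $\mu$ be progressive with $|\mu_t|\le c_1(1+\|B\|_t)$. Then $\mathcal E^{\mathbb P}(\mu)$ has mean one. The resulting measure $\mathbb Q$ satisfies $\mathbb E^{\mathbb Q}\exp(\|B\|_T^2/c)\le2$, where $c$ depends only on $c_1,m,T,\gamma$.*

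*Proof.* Stop $\mu$ at the time $\tau_j$ when $\int_0^\cdot|\mu|^2$ reaches $j$. Let $\mathbb Q_j$ be the resulting measure and put $B^j=AW^{\mathbb Q_j}$, so that $B=B^j+A\int_0^{\cdot\wedge\tau_j}\mu$. We have $\|A\|_{\rm op}\le\sqrt m$ and $\|\int_0^\cdot h\|_t\le T^{1/2-\gamma}\|h\|_{L^2(0,t)}$. Gronwall's inequality therefore gives
$$
1+\|B\|_T^2\le c\,(1+\|B^j\|_T^2).
$$
Each coordinate of $B^j$ is a standard $\mathbb Q_j$-Brownian motion, so $\mathbb E^{\mathbb Q_j}|\mu|_2^2\le c$. Hence
$$
\mathbb E[\mathcal E^{\mathbb P}(\mu);\tau_j\ge T]=\mathbb Q_j(\tau_j\ge T)\to1 .
$$
The same Gronwall bound without stopping, together with Fernique's theorem, gives the second claim. ∎

In particular, $\tilde{\mathbb P}$ exists.

**Lemma 2.** *There are a progressive process $\xi$ and a constant $K$, independent of $A$ and $r$, such that $\zeta^{(0)}=A^\top\xi$ and, $dt\otimes d\mathbb P$-a.e.,*
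$$
|\xi_t|\le K\ \text{ in the bounded case},\qquad |\xi_t|\le K(1+\|B\|_t)\ \text{ in the unbounded case}.
$$

*Proof.* Write $\Xi=|\lambda|_2$, $\phi(y)=e^{\Gamma y^2/(2q)}$ and $\tilde B=A\tilde W$. Fix $s<t$, $e\in\mathbb R^d$ and $\varrho>0$. Let $\Xi^\varrho$ be the value of $\Xi$ when $\tilde B$ is shifted by $\varrho\int_0^\cdot1_{(s,t]}Ae$. We first make this precise and estimate the change.

Under (H1), $Z$ solves an equation driven by $\tilde B$ with Lipschitz drift $\alpha+\Gamma\beta A\ell$. The shift adds the drift $\varrho1_{(s,t]}\beta Ae$. The usual $L^2$ stability estimate gives
$$
\tilde{\mathbb E}_s|\Xi^\varrho-\Xi|\le c\varrho(t-s)|Ae| .
$$

Under (H2), fix $\omega$ and consider the map $l\mapsto\Lambda(\omega+\Gamma A\int_0^\cdot l)$ on $L^2(0,T)$. By Young's convolution inequality, it is a $\frac12$-contraction for the norm $\|e^{-bt}l\|_{L^2}$, if $b$ is large enough. Call its fixed point $l(\omega)$. Since $t^{-\gamma}\in L^2(0,T)$, the contraction property and Young's inequality give
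$$
|l(\omega)|_2\le c(1+\|\omega\|_T),\qquad \Big|l\Big(\omega+\int_0^\cdot h\Big)-l(\omega)\Big|_2\le c\|h\|_{L^1}. \tag{7}
$$
We have $\lambda=l(\tilde B)$, so $|\Xi^\varrho-\Xi|\le c\varrho(t-s)|Ae|$ pathwise.

For $E\in\mathcal F_s$, the Cameron–Martin formula gives
$$
\tilde{\mathbb E}\Big[1_E\,\phi(\Xi)\exp\Big(\varrho\, e\cdot(\tilde W_t-\tilde W_s)-\tfrac12\varrho^2|e|^2(t-s)\Big)\Big]=\tilde{\mathbb E}[1_E\,\phi(\Xi^\varrho)].
$$
On the range of $\Xi$ and $\Xi^\varrho$, both $\phi$ and $\phi'$ are bounded, and $|\phi'(y)|\le cy\phi(y)$. Under (H1), $\phi$ is also bounded away from zero there. Subtract the identity at $\varrho=0$, divide by $\varrho$, and let $\varrho\downarrow0$. Using the representation of $M$ on the left, we obtain
$$
\Big|\tilde{\mathbb E}\Big[1_E\int_s^tM\,\zeta^{(0)}\cdot e\,ds'\Big]\Big|\le c(t-s)|Ae|\;\tilde{\mathbb E}\big[1_E(1+\Xi)\phi(\Xi)\big].
$$
The sets $(s,t]\times E$ form a semiring generating the predictable $\sigma$-field on $(0,T]\times\Omega$. Therefore, almost everywhere,
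$$
|\zeta_t^{(0)}\cdot e|\le K_t|Ae|,\qquad K_t=c\,\frac{\tilde{\mathbb E}_t[(1+\Xi)\phi(\Xi)]}{\tilde{\mathbb E}_t[\phi(\Xi)]}.
$$
This holds simultaneously for all rational $e$, and hence for all $e$. Thus $\zeta^{(0)}$ is orthogonal to $\ker A$, and $\zeta^{(0)}=A^\top\xi$ for a unique $\xi$ in the range of $A$. Choosing $e$ with $Ae=\xi_t$ gives $|\xi_t|\le K_t$.

In the bounded case $\Xi\le c$, and the proof is complete. In the unbounded case $\Gamma<0$, so $\phi$ is decreasing and the conditional covariance of $\Xi$ and $\phi(\Xi)$ is nonpositive. By (7),
$$
K_t\le c(1+\tilde{\mathbb E}_t\Xi)\le c(1+\tilde{\mathbb E}_t\|\tilde B\|_T)\le c(1+\|\tilde B\|_t)\le c(1+\|B\|_t).\qquad∎
$$

For a random variable $G$, write $G=\mathcal O(\varepsilon^k)$ if $\|G\|_{L^j(\hat{\mathbb P})}\le c_j\varepsilon^k$ for every finite $j$.

**Corollary 3.** *In both cases, $\hat{\mathbb P}$ and all terms of (5) are well defined, and*
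$$
|f_1|\le\tfrac12|\Gamma|\,\varepsilon\,|\xi|^2. \tag{8}
$$
*For each $k\ge1$, both $u_k$ and $|\zeta^{(k)}|_2$ are $\mathcal O(\varepsilon^k)$. If $\varepsilon>0$, then $\hat{\mathbb E}\exp\big(\frac1{c\varepsilon}\int_0^T|f_1|dt\big)\le2$.*

*Proof.* By Lemma 2, $f_1=\frac\Gamma2\,\xi\cdot(RR^\top-rC)\xi$, which gives (8). Lemma 1 applies to $\theta$, and yields $\hat{\mathbb P}$ and the exponential moment. The remaining claims follow by induction from
$$
u_k+\int_0^T\zeta^{(k)}\cdot d\hat W=\int_0^Tf_k\,dt,
$$
using (6) and the inequalities of Hölder, Doob and Burkholder–Davis–Gundy. ∎

### 3.2 Building Upper and Lower Bounds

Let $y\in\mathbb R$, and let $\zeta$ be progressive with $|\zeta|_2<\infty$ a.s. Define a strategy and a residual by
$$
\pi[\zeta]=\frac{\lambda+\Pi\zeta}{1-p},\qquad \mathcal R=\int_0^TH(\zeta)\,dt-\int_0^T\zeta\cdot dW-y .
$$

**Lemma 4.** *Suppose that adding the drift $\Gamma\lambda+D\zeta$ to $\mathbb P$ defines a probability $\mathbb Q$. Then, for every strategy $a$,*
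$$
u^{\pi[\zeta]+a}=y+\log\mathbb E^{\mathbb Q}\big[e^{\mathcal R}\,\mathcal E^{\mathbb Q}(a)^p\big]. \tag{9}
$$
*Moreover, $u$ lies between*
$$
u^{\pi[\zeta]}=y+\log\mathbb E^{\mathbb Q}e^{\mathcal R}\qquad\text{and}\qquad y+(1-p)\log\mathbb E^{\mathbb Q}e^{\mathcal R/(1-p)}. \tag{10}
$$

*Proof.* Write $\pi=\pi[\zeta]$ and $\mu=\Gamma\lambda+D\zeta$. Direct computation gives
$$
\mu=\zeta+p\pi,\qquad \Pi\mu=\pi-\lambda,\qquad H(\zeta)-\tfrac12|\mu|^2=p\,\pi\cdot\lambda-\tfrac p2|\pi|^2 .
$$
The first and third identities give $(X_T^\pi/x)^p=e^{y+\mathcal R}\mathcal E^{\mathbb P}(\mu)$. The second gives $X_T^{\pi+a}=X_T^\pi\,\mathcal E^{\mathbb Q}(a)$. This proves (9).

Since $\mathbb E^{\mathbb Q}\mathcal E^{\mathbb Q}(a)\le1$, Hölder's inequality for $p>0$, and its reverse form for $p<0$, give
$$
\tfrac1p\,\mathbb E^{\mathbb Q}\big[e^{\mathcal R}\mathcal E^{\mathbb Q}(a)^p\big]\le\tfrac1p\big(\mathbb E^{\mathbb Q}e^{\mathcal R/(1-p)}\big)^{1-p}.
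$$
Taking the supremum over $a$ gives one bound in (10), and taking $a=0$ gives the other. ∎

If $\zeta=\zeta^{(0)}+\eta$, then $\mathbb Q$ is obtained from $\hat{\mathbb P}$ by adding the drift $D\eta$. By (1) and (4),
$$
\mathcal R=u_0-y+\int_0^T\big(f_1+\tfrac12\eta\cdot D\eta\big)dt-\int_0^T\eta\cdot d\hat W. \tag{11}
$$
If $\varepsilon=0$, the choice $\eta=0$, $y=u_0$ shows that $u=u_0$ and that $\pi[\zeta^{(0)}]$ is optimal. For the rest of this section we assume $\varepsilon>0$.

### 3.3 Bounded Sharpe Ratio

For $\mathbb C^d$-valued processes, define the BMO norm by
$$
\|a\|_{\mathbb Q}^2=\sup_\tau\Big\|\mathbb E_\tau^{\mathbb Q}\int_\tau^T|a|^2dt\Big\|_\infty ,
$$
where $\tau$ ranges over stopping times. We use two standard facts [12, Theorems 2.2, 2.3 and 3.6].

- A real drift $\mu$ with $\|\mu\|_{\mathbb Q}<\infty$ defines a probability $\mathbb Q'$, and the norms $\|\cdot\|_{\mathbb Q}$ and $\|\cdot\|_{\mathbb Q'}$ are equivalent.
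- If $\|a\|_{\mathbb Q}<1$, then $\mathbb E^{\mathbb Q}e^{|a|_2^2}\le(1-\|a\|_{\mathbb Q}^2)^{-1}$. This is the John–Nirenberg inequality.

**Lemma 5.** *(i) Suppose $\mathbb E^{\mathbb Q}_\tau\int_\tau^T|f|dt\le b$ for all $\tau$. Let $U_t=\mathbb E_t^{\mathbb Q}\int_t^Tf\,ds$, with $dU=-f\,dt+V\cdot dW^{\mathbb Q}$. Then $|U|\le b$ and $\|V\|_{\mathbb Q}\le\sqrt2\,b$.*

*(ii) Suppose $\mathbb Q'$ is obtained from $\mathbb Q$ by adding a drift $\mu$ with $\|\mu\|_{\mathbb Q}<\infty$. Then $\|a\|_{\mathbb Q}\le(1+2\|\mu\|_{\mathbb Q})\|a\|_{\mathbb Q'}$.*

*Proof.* (i) The first bound is clear. Itô's formula for $|U|^2$ and localization give
$$
\mathbb E^{\mathbb Q}_\tau\int_\tau^T|V|^2dt\le2\,\mathbb E^{\mathbb Q}_\tau\int_\tau^T|U||f|\,dt\le2b^2 .
$$

(ii) Let $b=\|a\|_{\mathbb Q'}<\infty$ and $G_t=b^2-\mathbb E_t^{\mathbb Q'}\int_t^T|a|^2ds\in[0,b^2]$. Then
$$
dG=(|a|^2-V\cdot\mu)\,dt+V\cdot dW^{\mathbb Q},
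$$
where $\|V\|_{\mathbb Q}<\infty$ by (i) and the equivalence of norms. Itô's formula for $G^2$ gives $\|V\|_{\mathbb Q}^2\le b^4+2b^2\|V\|_{\mathbb Q}\|\mu\|_{\mathbb Q}$, so $\|V\|_{\mathbb Q}\le b^2(1+2\|\mu\|_{\mathbb Q})$. The equation for $G$ then yields
$$
\|a\|_{\mathbb Q}^2\le b^2+\|V\|_{\mathbb Q}\|\mu\|_{\mathbb Q}\le b^2(1+2\|\mu\|_{\mathbb Q})^2 .\qquad∎
$$

With $K$ from Lemma 2, set
$$
c_0=2g|\Gamma|K^2T,\qquad \delta=c_0\varepsilon,\qquad \vartheta=\tanh\delta .
$$
For $1\le k\le N$, take the Taylor polynomial of degree $N$ at $0$ of $(\delta^{-1}\operatorname{artanh}z)^k$, and let $w_{k,N}$ be its value at $z=\vartheta$. These weights lie in $[0,1]$ and depend on the model only through $\delta$.

**Theorem 6.** *Assume the bounded case, with any $p<1$, $p\ne0$. There is a constant $c_p$, depending only on $p$, with the following properties.*

*(a) For every correlation structure and every $N\ge0$,*
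$$
\Big|u-u_0-\sum_{k=1}^Nw_{k,N}\,u_k\Big|\le e_N:=\frac{\vartheta^{N+1}}{1-\vartheta}.
$$
*The strategy $\pi^N=\pi\big[\zeta^{(0)}+\sum_{k=1}^Nw_{k,N}\zeta^{(k)}\big]$ satisfies*
$$
0\le\Delta(\pi^N)\le c_p(1+\delta)\,e_N^2
$$
*whenever the right-hand side is at most one.*

*(b) If $\delta\le1$, both statements also hold with all weights replaced by one and $e_N$ replaced by $\delta^{N+1}$.*

*Proof.* For $s\in\mathbb C$, consider the equation
$$
dU=-\big(sf_1+\tfrac12V\cdot DV\big)dt+V\cdot d\hat W,\qquad U_T=0, \tag{12}
$$
where the dot product is extended bilinearly. A solution is a pair $(U^s,V^s)$ with $U^s$ bounded and $\|V^s\|_{\hat{\mathbb P}}<\infty$. We will see that $s=1$ solves the investment problem, and that (5) gives the Taylor coefficients at $s=0$. By (8),
$$
T|f_1|\le\frac{\delta}{4g}. \tag{13}
$$
This bound is pointwise, so it holds under every equivalent measure.

*Step 1: expansion at a real point.* Suppose (12) has a real solution at $s_0\in\mathbb R$. Let $\mathbb Q_{s_0}$ be obtained from $\hat{\mathbb P}$ by adding the drift $DV^{s_0}$. Then $(U^{s_0}+U,V^{s_0}+V)$ solves (12) at $s$ exactly when
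$$
dU=-\big((s-s_0)f_1+\tfrac12V\cdot DV\big)dt+V\cdot dW^{\mathbb Q_{s_0}},\qquad U_T=0. \tag{14}
$$
Run the recursion (5)–(6) under $\mathbb Q_{s_0}$, starting from the same $f_1$. For the resulting sources, put $b_k=\sup_\tau\|\mathbb E_\tau^{\mathbb Q_{s_0}}\int_\tau^T|f_k|dt\|_\infty$. By (13), Lemma 5(i) and Cauchy–Schwarz,
$$
b_1\le\frac\delta{4g},\qquad b_k\le g\sum_{i=1}^{k-1}b_ib_{k-i}.
$$
The sums $\Sigma_j=\sum_{k\le j}b_k\delta^{-k}$ therefore satisfy $\Sigma_j\le\frac1{4g}+g\Sigma_{j-1}^2$. By induction,
$$
\sum_{k\ge1}b_k\delta^{-k}\le\frac1{2g}\le\frac12. \tag{15}
$$
Multiply the $k$-th terms of the recursion by $(s-s_0)^k$ and sum. For $|s-s_0|\le1/\delta$, the two series converge absolutely, in the supremum norm and in $\|\cdot\|_{\mathbb Q_{s_0}}$ respectively. By the Cauchy product formula they solve (14). The resulting solution of (12) satisfies
$$
|U^s-U^{s_0}|\le\tfrac12,\qquad \|V^s-V^{s_0}\|_{\mathbb Q_{s_0}}\le1. \tag{16}
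$$

*Step 2: continuation.* The radius $1/\delta$ does not depend on $s_0$. Starting from the zero solution at $s=0$ and repeating Step 1, we obtain real solutions for all real $s$.

Take real solutions at $s$ and $s'$, and add the drift $\frac12D(V^s+V^{s'})$ to $\hat{\mathbb P}$. Under the new measure, $U_t^s-U_t^{s'}$ is the conditional expectation of $(s-s')\int_t^Tf_1$. Hence
$$
|U^s-U^{s'}|\le\frac{\delta}{4g}|s-s'|, \tag{17}
$$
and real solutions are unique. Two overlapping open discs from Step 1 share a real interval, so their series agree by the identity theorem. Thus $s\mapsto(U^s,V^s)$ is holomorphic, in the norms above, on $\{|\operatorname{Im}s|<1/\delta\}$, and (16) holds with $s_0=\operatorname{Re}s$. Since $\mathbb Q_0=\hat{\mathbb P}$, its Taylor coefficients at zero are $(Y^{(k)},\zeta^{(k)})$, $k\ge1$.

*Step 3: the value.* Take $\eta=V^1$ and $y=u_0+U_0^1$ in (11). Then $\mathcal R=0$. By Lemma 4, $u=u_0+U^1_0$ and $\pi^*=\pi[\zeta^{(0)}+V^1]$ is optimal.

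The map $s(z)=\delta^{-1}\operatorname{artanh}z$ sends the unit disc into $\{|\operatorname{Im}s|<1/\delta\}$, with $s(0)=0$ and $s(\vartheta)=1$. Write $\varphi(z)=U_0^{s(z)}=\sum_{k\ge1}\varphi_kz^k$. By (16), $|\operatorname{Im}\varphi|\le\frac12$. For $k\ge1$ and $0<\varrho<1$, the number $\varphi_k\varrho^k$ is the $k$-th Fourier coefficient of $\varphi-\bar\varphi$ on the circle $|z|=\varrho$. Hence $|\varphi_k|\le1$.

By the definition of the weights,
$$
\sum_{k=1}^N\varphi_k\vartheta^k=\sum_{k=1}^Nw_{k,N}u_k .
$$
The rest of the series for $\varphi(\vartheta)=U_0^1$ has modulus at most $e_N$. This proves the first claim of (a).

*Step 4: the error in the strategy.* From here on, constants depend only on $p$. Write $\|\cdot\|_*=\|\cdot\|_{\mathbb Q_1}$. For real $s_0$, take conditional expectations in (14), with base point $1$ and parameter $s_0$. Using (13), (17) and the positive definiteness of $D$, we obtain
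$$
\|V^{s_0}-V^1\|_*^2\le c\,\delta|s_0-1|. \tag{18}
$$
The measure $\mathbb Q_{s_0}$ is obtained from $\mathbb Q_1$ by adding the drift $D(V^{s_0}-V^1)$. Combining Lemma 5(ii), (16) and (18), with $s_0=\operatorname{Re}s(z)$, gives
$$
\|V^{s(z)}-V^1\|_*\le c\,(1+\delta+|\operatorname{artanh}z|)^{1/2}.
$$
By Parseval's identity, the mean of $|\operatorname{artanh}z|^2$ on any circle $|z|=\varrho<1$ is less than $2$. By Cauchy's formula, every Taylor coefficient of $z\mapsto V^{s(z)}$ therefore has norm at most $c\sqrt{1+\delta}$. Summing the tail at $z=\vartheta$, we find that $a=\pi^N-\pi^*$ satisfies
$$
\|a\|_*\le c\sqrt{1+\delta}\;e_N. \tag{19}
$$

*Step 5: the loss.* By (9), $\Delta(\pi^N)=-\frac1p\log\mathbb E^{\mathbb Q_1}[\mathcal E^{\mathbb Q_1}(a)^p]$. For $p>0$, Jensen's inequality bounds this by $\frac12\|a\|_*^2$. For $p<0$, write
$$
\mathcal E^{\mathbb Q_1}(a)^p=\mathcal E^{\mathbb Q_1}(2pa)^{1/2}\exp\big((p^2-\tfrac p2)|a|_2^2\big).
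$$
If $(2p^2-p)\|a\|_*^2\le\frac12$, the Cauchy–Schwarz and John–Nirenberg inequalities give
$$
\Delta(\pi^N)\le-\frac1{2|p|}\log\big(1-(2p^2-p)\|a\|_*^2\big)\le(1-2p)\|a\|_*^2 .
$$
In view of (19), a sufficiently large $c_p$ completes the proof of (a).

*Step 6: unweighted sums.* Let $\delta\le1$ and apply Step 1 at $s_0=0$. By (15), $\sum_{k>N}b_k\le\frac12\delta^{N+1}$. This gives the value estimate, and also $\|V^1-\sum_{k=1}^N\zeta^{(k)}\|_{\hat{\mathbb P}}\le\delta^{N+1}$. Lemma 5(ii) and (18), with $s_0=0$, then give (19) with $\delta^{N+1}$ in place of $e_N$. Step 5 applies unchanged. ∎

*Remark 2.* The strategies in [4] are Markovian, keep wealth nonnegative, and satisfy $\mathbb E|\pi X^\pi|_2^2<\infty$. Under (H1) and for small $\delta$, that class gives the same value as ours.

Indeed, the upper bound on utility in Lemma 4 holds for any nonnegative self-financing wealth $X$, since $X/X^{\pi[\zeta]}$ is a nonnegative $\mathbb Q$-local martingale. In the other direction, the strategies in (b) are functions of $(t,Z_t)$ by the Markov property. Each is a bounded process plus one of BMO norm at most $c\delta$, and $\theta$ is bounded. For any prescribed $b$ and small $\delta$, the John–Nirenberg and Cauchy–Schwarz inequalities give $\mathbb Ee^{b|\pi|_2^2}<\infty$. For $b$ large enough this implies the required integrability. Finally, the losses of these strategies tend to zero as $N\to\infty$.

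### 3.4 Unbounded Sharpe Ratio

In the unbounded case the corrections need not lie in BMO, so we stop them. Put $\eta_N=\sum_{k=1}^N\zeta^{(k)}$. Let $\bar\eta_N$ equal $\eta_N$ until $\int_0^\cdot|\eta_N|^2$ reaches one, and zero afterwards. Define $\bar\pi^N=\pi[\zeta^{(0)}+\bar\eta_N]$.

**Theorem 7.** *Assume (H2) with $p<0$, or assume the bounded case. For each $N\ge0$ there are $c_N,\varepsilon_N>0$, independent of the correlations, such that for $\varepsilon\le\varepsilon_N$,*
$$
\Big|u-\sum_{k=0}^Nu_k\Big|\le c_N\varepsilon^{N+1},\qquad 0\le\Delta(\bar\pi^N)\le c_N\varepsilon^{2N+2}.
$$
*More precisely,*
$$
\Big|\Delta(\bar\pi^N)-\frac1{2(1-p)}\hat{\mathbb E}\int_0^T|\Pi\zeta^{(N+1)}|^2dt\Big|\le c_N\varepsilon^{2N+3}. \tag{20}
$$

*Proof.* Constants may now depend on $N$. We begin with an elementary estimate. Suppose that $|\mu|_2\le c$ pathwise and $|\mu|_2=\mathcal O(\varepsilon)$. Suppose also that $G=\mathcal O(\varepsilon^k)$ with $k\ge1$, and that $\hat{\mathbb E}e^{2|G|}\le c$. Then, for small $\varepsilon$,
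$$
\log\hat{\mathbb E}\big[\mathcal E^{\hat{\mathbb P}}(\mu)e^G\big]=\hat{\mathbb E}G+O(\varepsilon^{k+1}). \tag{21}
$$
Indeed, $\log\mathcal E^{\hat{\mathbb P}}(\mu)$ is $\mathcal O(\varepsilon)$ and has bounded exponential moments of every order. So $\mathcal E^{\hat{\mathbb P}}(\mu)=1+\mathcal O(\varepsilon)$, and this variable has mean one. Now use $|e^G-1-G|\le G^2e^{|G|}$ and Hölder's inequality.

*The value.* Let $J=2N+2$. Apply Lemma 4 with $\zeta=\zeta^{(0)}+\bar\eta_J$ and $y=\sum_{k=0}^Ju_k$. The measure $\mathbb Q$ exists because $|\bar\eta_J|_2\le1$. By (5) and (6), the residual (11) for the unstopped process $\eta_J$ equals
$$
\frac12\sum_{\substack{1\le i,j\le J\\ i+j>J}}\int_0^T\zeta^{(i)}\cdot D\zeta^{(j)}dt .
$$
By Corollary 3 this is $\mathcal O(\varepsilon^{J+1})$.

Stopping changes $\eta_J$ only on the event $\{|\eta_J|_2>1\}$, whose probability is $O(\varepsilon^j)$ for every $j$. Hence $|\bar\eta_J-\eta_J|_2=\mathcal O(\varepsilon^j)$ for every $j$, and the same holds with $N$ in place of $J$. The residual for $\bar\eta_J$ therefore satisfies $\mathcal R=\mathcal O(\varepsilon^{J+1})$. Moreover,
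$$
|\mathcal R|\le c+\int_0^T|f_1|dt+\Big|\int_0^T\bar\eta_J\cdot d\hat W\Big| ,
$$
so Corollary 3 gives $\hat{\mathbb E}e^{2g|\mathcal R|}\le c$ for small $\varepsilon$. Applying (21) with $\mu=D\bar\eta_J$ to both bounds in (10), we obtain
$$
u=y+O(\varepsilon^{2N+3}). \tag{22}
$$
Since $u_k=O(\varepsilon^k)$, the estimate for the value follows.

*The loss.* Put $a=\bar\pi^N-\bar\pi^J$. Then $|a|_2\le2/(1-p)$ pathwise, and
$$
\Big|a+\frac{\Pi\zeta^{(N+1)}}{1-p}\Big|_2=\mathcal O(\varepsilon^{N+2}). \tag{23}
$$
We have $\mathcal E^{\mathbb Q}(a)^p=\mathcal E^{\mathbb Q}(pa)\exp(-\frac{p(1-p)}2|a|_2^2)$, so (9) becomes
$$
u^{\bar\pi^N}=y+\log\hat{\mathbb E}\Big[\mathcal E^{\hat{\mathbb P}}(D\bar\eta_J+pa)\,e^{G}\Big],\qquad G=\mathcal R-\tfrac{p(1-p)}2|a|_2^2 .
$$
Here $G=\mathcal O(\varepsilon^{2N+2})$. By (21) and (22),
$$
\Delta(\bar\pi^N)=\tfrac{1-p}2\,\hat{\mathbb E}|a|_2^2+O(\varepsilon^{2N+3}).
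$$
Now (23) gives (20), and Corollary 3 gives the bound of order $\varepsilon^{2N+2}$. ∎

## 4 An Explicit Example

We show that neither exponent in Theorem 7 can be raised. Take $p<0$, one stock and two factors, with
$$
\rho_1=\rho_2=\rho,\qquad0<|\rho|<1,\qquad\rho_{12}=1-\kappa,\qquad \lambda_t=z+B_1(t)+B_2(t),
$$
where we identify $\lambda$ with its first coordinate. With $r=\rho^2$, we have $\varepsilon=\rho^2\kappa$. Put
$$
e=A^\top(1,1)^\top,\qquad \nu=|e|^2=4-2\kappa,\qquad \nu'=e\cdot De=\nu+4\Gamma\rho^2>0 .
$$

All the terms have the form
$$
Y_t^{(k)}=a_k(t)\lambda_t^2+\nu\int_t^Ta_k\,ds,\qquad \zeta_t^{(k)}=2a_k(t)\lambda_t\,e .
$$
For $k=0$, substitution gives the Riccati equation
$$
a_0'+\frac{2\nu}qa_0^2+4\Gamma\rho\,a_0+\frac\Gamma2=0,\qquad a_0(T)=0.
$$
Its quadratic has roots $a_-<0<a_+$. With $\varpi=2\nu(a_+-a_-)/q$,
$$
a_0(t)=a_+a_-\,\frac{1-\exp(-\varpi(T-t))}{a_+-a_-\exp(-\varpi(T-t))}<0\qquad(t<T).
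$$
The corresponding $\Psi$ is bounded, so it is the Feynman–Kac solution.

Under $\hat{\mathbb P}$, the process $\lambda$ has drift $\mu(t)\lambda_t$, where $\mu=2\Gamma\rho+2\nu'a_0$. The sources are $f_k=h_k(t)\lambda_t^2$, and
$$
h_1=4\Gamma\varepsilon a_0^2,\qquad h_k=2\nu'\sum_{i=1}^{k-1}a_ia_{k-i}\ \ (k\ge2),\qquad a_k(t)=\int_t^T\exp\Big(2\int_t^s\mu\Big)h_k(s)\,ds .
$$
Since $\Gamma<0$, induction shows that $(-1)^ka_k/\varepsilon^k$ converges uniformly as $\varepsilon\to0$ to a function that is positive on $[0,T)$. Hence, for $k\ge1$,
$$
|u_k|\asymp\varepsilon^k,\qquad \hat{\mathbb E}|\Pi\zeta^{(k)}|_2^2=16\rho^2\int_0^Ta_k^2\,\hat{\mathbb E}\lambda_t^2\,dt\asymp\varepsilon^{2k}.
$$
Theorem 7, applied at orders $N$ and $N+1$, now gives for every $N\ge0$
$$
\Big|u-\sum_{k=0}^Nu_k\Big|\asymp\varepsilon^{N+1},\qquad \Delta(\bar\pi^N)\asymp\varepsilon^{2N+2}.
$$

## 5 Taylor Expansions in the Correlation

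We now consider expansions whose coefficients do not depend on the small parameter, as in [4]. Assume (H1). Suppose that $C=C_0+\kappa C_1$ and $R=R_0+\kappa R_1$ are valid correlations for small $\kappa\ge0$, with $R_0R_0^\top=rC_0$. Write $C_b^j$ for the bounded functions with bounded continuous derivatives up to order $j$.

**Proposition 8.** *(a) If $\alpha,\beta,\ell\in C_b^{2N+2}$, there are functions $\psi_0,\dots,\psi_N$, independent of $\kappa$ and obtained from linear equations, such that $\psi=\sum_{k\le N}\kappa^k\psi_k$ satisfies*
$$
u=\psi(0,Z_0)+O(\kappa^{N+1}),\qquad \Delta\big(\pi[A^\top\beta^\top\nabla\psi]\big)=O(\kappa^{2N+2}).
$$

*(b) For every $p<0$ and $N\ge0$, there is a model with coefficients in $C_b^{2N+1}$ in which no polynomial in $\kappa$ approximates $v$ within $O(\kappa^{N+1})$.*

*(c) For every $p<0$, there is a model with real-analytic coefficients, belonging to every $C_b^j$, in which the Taylor series of $v$ at $\kappa=0$ has radius of convergence zero.*

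*Proof.* (a) We use the following regularity result for linear, possibly degenerate, Kolmogorov equations (see [14]). Suppose the coefficients of the underlying stochastic equation, the potential and the data are continuous in time and $C_b^j$ in space, with $j\ge2$ and bounds uniform in time. Then the Feynman–Kac solution is classical and is $C_b^j$ in space, uniformly in time.

Let $\psi_0=q\log\Psi$, computed at $\kappa=0$. It solves (2) there. It belongs to $C_b^{2N+2}$, since $\Psi$ is bounded away from zero.

The coefficients of (2) are polynomials in $\kappa$. Insert $\psi$ and cancel the terms of order $\kappa^k$, for $1\le k\le N$. This gives a linear equation for $\psi_k$ with zero terminal value. Its drift lies in $C_b^{2N+1}$, and its source involves at most two derivatives of $\psi_0,\dots,\psi_{k-1}$. By induction, $\psi_k\in C_b^{2N+2-2k}$.

Thus $\psi$ solves (2) up to a uniform error $O(\kappa^{N+1})$. Apply Lemma 4 with the bounded process $\zeta=A^\top\beta^\top\nabla\psi$ and with $y=\psi(0,Z_0)$. By Itô's formula, $\mathcal R$ is the time integral of that error, so $|\mathcal R|\le c\kappa^{N+1}$. Both bounds in (10) equal $y+\mathbb E^{\mathbb Q}\mathcal R+O(\kappa^{2N+2})$, which proves (a).

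(b) Take one stock and two factors, with $Z=B$, $R=0$ and $\rho_{12}=1-\kappa$. Let $\lambda^2=2-\chi(Z_1-Z_2)$, where $0\le\chi\le1$. With $r=0$ the defect vanishes, so $u=u_0$. That is,
$$
e^{u-\Gamma T}=\mathbb E\exp\Big(\frac{|\Gamma|}2\int_0^T\chi(\sqrt{2\kappa}\,b_t)\,dt\Big), \tag{24}
$$
where $b$ is a standard Brownian motion.

Choose $\chi$ compactly supported, smooth away from zero, and equal to $|y|^a$ near zero, with $2N+1<a<2N+2$. Then $\ell\in C_b^{2N+1}$. By dominated convergence, (24) equals $1+c\kappa^{a/2}(1+o(1))$ with $c>0$. Since $N<a/2<N+1$, the claim follows.

(c) In the same model take $\chi(y)=1/(1+y^2)$. The exponent in (24) is a completely monotone function of $\kappa$, and so are all its powers. Derivatives at $0+$ may be taken under the expectation, since they are dominated by polynomials in $\sup_t|b_t|$. The contributions of all powers to the $k$-th Taylor coefficient have the same sign. Keeping only the first power, we see that this coefficient has modulus at least
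$$
\frac{|\Gamma|}2\,2^k\int_0^T\mathbb E\,b_t^{2k}\,dt=\frac{|\Gamma|}2\,\frac{2^k(2k-1)!!\,T^{k+1}}{k+1}.
$$
This grows faster than any geometric sequence. ∎

*Remark 3.* For $N=1$, the model in (b) satisfies all the hypotheses of Theorem 3 in the arXiv version of [4], which asks for two bounded derivatives. The conclusion of that theorem fails in this model. The difficulty is in Lemma 1 of [4]: the source of the first correction already contains second derivatives of the leading term, and the operator is degenerate. Part (a) shows that four derivatives suffice. Theorem 6 attains the same order with Lipschitz coefficients, because its linear equations retain the true correlations.

## 6 Conclusion

Keeping the true correlations in the linear operator gives an expansion of all orders for the multi-factor power utility problem, under Lipschitz assumptions. With a bounded Sharpe ratio, its weighted partial sums converge for every constant correlation structure. The ratio $\tanh(c_0\varepsilon)$ is of order $\varepsilon$ near the linearizable case, although it can be close to one elsewhere. With an unbounded Sharpe ratio satisfying (H2) and $p<0$, the expansion is accurate at every fixed order as $\varepsilon\to0$. In both cases the bound on the loss of the strategy has twice the exponent of the bound on the value error.

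## References

[1] F. Aichinger and S. Desmettre. Utility maximization in multivariate Volterra models. arXiv:2111.02191.

[2] L. Avanesyan, M. Shkolnikov and R. Sircar. Construction of forward performance processes in stochastic factor models and an extension of Widder's theorem. arXiv:1805.04535.

[3] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[4] M. Bichuch and J.-P. Fouque. Optimal investment with correlated stochastic volatility factors. arXiv:1908.07626.

[5] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56, 1981.

[6] B. Chikvinidze and M. Mania. New proofs of some results on bounded mean oscillation martingales using backward stochastic differential equations. *J. Theoret. Probab.* 27, 2014.

[7] J.-P. Fouque, R. Hu and R. Sircar. Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. arXiv:2106.11510.

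[8] J.-P. Fouque, R. Sircar and T. Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. *Math. Finance* 27, 2017.

[9] C. Frei, S. Malamud and M. Schweizer. Convexity bounds for BSDE solutions, with applications to indifference valuation. *Probab. Theory Related Fields* 150:219–255, 2011.

[10] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.

[11] P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. *Ann. Appl. Probab.* 22:239–284, 2012.

[12] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. 1579, Springer, 1994.

[13] D. Kramkov and S. Pulido. Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. arXiv:1410.6144.

[14] N. V. Krylov. On Kolmogorov's equations for finite dimensional diffusions. In Lecture Notes in Math. 1715, Springer, 1999.

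[15] K. Larsen, O. Mostovyi and G. Žitković. An expansion in the model space in the context of utility maximization. arXiv:1410.0946.

[16] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3, 1971.

[17] O. Mostovyi and M. Sîrbu. Sensitivity analysis of the utility maximization problem with respect to model perturbations. arXiv:1705.08291.

[18] M. Tehranchi. Explicit solutions of some utility maximization problems in incomplete markets. *Stochastic Process. Appl.* 114, 2004.

[19] T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.* 5, 2001.
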